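# Two-Point Concentration of the Metric Dimension of Random Networks with Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric dimension of a network is the least number of nodes whose distances to the others tell all nodes apart. Tillquist and Lladser estimated it to first order in dense Erdős–Rényi graphs and bounded it from above in the Stochastic Block Model (SBM). We determine it up to an additive error of one. Consider an SBM of diameter two with a fixed number of communities of linear size, whose edge probabilities all lie at a distance of order $q\gg n^{-2/3}\ln^2n$ from $\{0,1\}$. With high probability, its metric dimension takes one of two consecutive values, given by an explicit integer program. The exponent $2/3$ cannot be improved. When the edge probabilities have different orders of magnitude, we obtain the first order asymptotics from a linear program. These results also show how far the MINE algorithm of Tillquist and Lladser is from optimal.

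**Key words.** Erdős–Rényi model, metric dimension, resolving set, stochastic block model, two-point concentration

**AMS subject classifications.** 05C80, 05C12, 60C05

## 1. Introduction

A node in a network can be located by measuring its distances to a few landmarks, provided that no other node gives the same measurements. Formally, a set $R$ of nodes *resolves* a graph $G=(V,E)$ if any two distinct nodes are at different distances from some element of $R$. The *metric dimension* $\beta(G)$ is the smallest size of such a set [11, 14]. It is NP-hard to compute [12], so it is natural to ask for its value on typical graphs.

Most of what is known concerns the Erdős–Rényi graph $G_{n,p}$. Write $b=1/(p^2+(1-p)^2)$. A logarithmic upper bound for $p=1/2$ goes back to Babai, Erdős and Selkow [2]. Bollobás, Mitsche and Prałat [4] showed that $\beta(G_{n,p})\sim2\log_bn$ for constant $p$, in parallel with a result on identifying codes [8]. They also found $\beta(G_{n,p})$ within a factor $2+o(1)$ when $np\gg\ln^5n$ and $1-p\ge3\ln\ln n/\ln n$. Ódor and Thiran [13] treated denser graphs and related the question to the birthday problem, and Díaz, Hartle and Moore [5] treated sparser ones. Tillquist and Lladser [15] used the adjacency matrix to prove the upper bound $\lceil2\log_bn\rceil$, and a lower bound of the same order, when $\min\{p,1-p\}\ge n^{-1/2+\varepsilon}$. Even for $p=1/2$, these results leave a window whose width is of order $\ln\ln n$.

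The Stochastic Block Model adds communities. The set $V=\{1,\dots,n\}$ is partitioned into $V_1,\dots,V_c$, of sizes $n_1,\dots,n_c$. Distinct nodes $u\in V_i$ and $v\in V_j$ are joined independently with probability $P(i,j)$, where the symmetric matrix $P$ may depend on $n$. Throughout, $c$ and $K\ge1$ are fixed and $n_i\ge n/K$ for all $i$. For this model, [15] bounds by a function $f(\mathbf k)$ the expected number of pairs left unresolved by $k_i$ landmarks from each $V_i$. The MINE algorithm of that paper minimizes $\sum_ik_i$ subject to $f(\mathbf k)\le\alpha<1$. This gives an upper bound on $\beta(G)$, and we know of no earlier matching lower bound.

Here we determine the metric dimension of the SBM up to an additive error of one. Our main result, Theorem 4.8, assumes that all the numbers $\min\{P(i,j),1-P(i,j)\}$ have the same order $q\gg n^{-2/3}\ln^2n$. When the diameter is two, it places $\beta(G)$ on two explicit consecutive integers with high probability. For constant $P$ these are found by the minimization that defines MINE, with $\alpha$ replaced by roughly the logarithm of the number of available landmark sets. For constant $p\in(0,1)$ the result reads
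$$\beta(G_{n,p})=\Big\lceil\log_b\frac{n^2\ln b}{4\ln^2n}+o(1)\Big\rceil .$$
The theorem covers the whole range of $p$ in the asymptotic formula of [15], and Theorem 5.2 shows that the exponent $2/3$ is optimal. Theorem 3.1 gives first order asymptotics without any comparability assumption on $P$.

The closest precedents are the two-point concentration theorems for the domination number of $G_{n,p}$ by Glebov, Liebenau and Szabó [9] and by Bohman, Warnke and Zhu [3]. The latter found the exponent $2/3$ in that setting. Like them, we use the first and second moment methods. Unlike domination, however, resolvability is not monotone in the edges, and its probability does not factor over the nodes. Both moments therefore need different arguments.

We write $x\lesssim y$ if $x\le Cy$ for all large $n$, where $C>0$ depends only on $c$, $K$ and quantities declared fixed. We write $x\asymp y$ if $x\lesssim y\lesssim x$. We always take $n$ large.

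## 2. Adjacency Rows

Let $\mathbf A$ be the adjacency matrix of $G$. For $R\subseteq V$, the *row* of a node $v\notin R$ is $X_v=(\mathbf A(v,u))_{u\in R}$. Following [15], let $\mathbf A^*=\mathbf A+2I$, and let $\beta(\mathbf A^*)$ be the least number of columns that distinguish all rows of $\mathbf A^*$. Each node of $R$ is singled out by its diagonal entry. Hence $R$ *resolves* $\mathbf A^*$ exactly when the $X_v$, $v\notin R$, are distinct. The next lemma is essentially from [15].

**Lemma 2.1.** *If $\operatorname{diam}(G)\le2$ then $\beta(G)=\beta(\mathbf A^*)$. This happens with high probability if*
$$\min_{i,j}\sum_{\ell=1}^cn_\ell P(i,\ell)P(\ell,j)-2\ln n\to\infty.\tag{2.1}$$

*Proof.* When the diameter is at most two, the distance from $u$ to $v$ is $2-\mathbf A^*(u,v)$. Two given nodes of $V_i$ and $V_j$ have no common neighbor with probability at most $\exp(2-\sum_\ell n_\ell P(i,\ell)P(\ell,j))$. Now take a union bound. ∎

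The *type* of $R$ is $\mathbf k=(k_1,\dots,k_c)$, where $k_i=|R\cap V_i|$. We only consider types with $k_i<n_i$, and we put
$$k=|\mathbf k|=\sum_ik_i,\qquad m_i=n_i-k_i,\qquad N=N(\mathbf k)=\prod_i\binom{n_i}{k_i}.$$
Let $\pi=\pi(\mathbf k)$ be the probability that a given set $R$ of type $\mathbf k$ resolves $\mathbf A^*$.

For $J\subseteq V$, let $\nu_i^J$ be the product measure on $\{0,1\}^J$ under which a coordinate in $V_\ell$ equals $1$ with probability $P(i,\ell)$. Its *mode* $o_i^J$ has a $1$ exactly where this probability exceeds $1/2$. The *$i$-level* of a vector is its Hamming distance from $o_i^J$. We omit $J$ when $J=R$, and call the elements of $\{0,1\}^R$ *cells*. The rows are independent, and $X_v$ has law $\nu_v:=\nu_i$ for $v\in V_i$.

For $\mathbf t\in(0,\infty)^c$ let $\lambda_x(\mathbf t)=\sum_it_i\nu_i(x)$. Thus $\lambda_x:=\lambda_x(\mathbf m)$ is the expected number of rows in the cell $x$. The quantity that governs $\pi$ is
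$$\Psi(\mathbf k)=\sup_{\mathbf t}\Phi_{\mathbf k}(\mathbf t),\qquad\Phi_{\mathbf k}(\mathbf t)=\sum_im_i\ln\frac{et_i}{m_i}-\sum_x\ln\big(1+\lambda_x(\mathbf t)\big).\tag{2.2}$$
The function $\Phi_{\mathbf k}$ is concave in $(\ln t_1,\dots,\ln t_c)$, and the sum over cells has at most $\prod_i(k_i+1)$ different terms.

We also use two simpler quantities. With $\psi(u)=u-\ln(1+u)$ and $\phi(u)=\min\{u,u^2\}$, let
$$\Lambda=\Phi_{\mathbf k}(\mathbf m)=\sum_x\psi(\lambda_x),\qquad L=\sum_x\phi(\lambda_x).$$
Both $\phi$ and $\psi$ are increasing and superadditive on $[0,\infty)$. Multiplying the argument by $a\ge1$ multiplies either of them by at most $a^2$. Moreover $\phi/4\le\psi\le\phi$, so $\Psi\ge\Lambda\ge L/4$.

Given $\mathbf t$, let $\mathbb P_{\mathbf t}$ color the cells independently. The cell $x$ receives color $i\in\{1,\dots,c\}$ or color $0$ with respective probabilities
$$\theta_{x,i}=\frac{t_i\nu_i(x)}{1+\lambda_x(\mathbf t)},\qquad\theta_{x,0}=\frac1{1+\lambda_x(\mathbf t)}.$$
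Let $\mathbf M=(M_1,\dots,M_c)$ count the cells of each nonzero color. When $R$ resolves $\mathbf A^*$, the graph also defines a coloring: a cell has color $i$ if it is the row of a node of $V_i$, and color $0$ if it is empty. Finally, let $\sigma(m)=(m/e)^m/m!$. This sequence is decreasing and satisfies $\sigma(m)\ge1/(e\sqrt m)$.

**Lemma 2.2.** *For every $\mathbf t$,*
$$\pi=e^{-\Phi_{\mathbf k}(\mathbf t)}\,\frac{\mathbb P_{\mathbf t}(\mathbf M=\mathbf m)}{\prod_i\sigma(m_i)}.$$
*In particular $\pi\le n^ce^{-\Psi}$. Conditionally on $R$ resolving $\mathbf A^*$, the coloring defined by the graph has law $\mathbb P_{\mathbf t}(\,\cdot\mid\mathbf M=\mathbf m)$.*

*Proof.* Fix a coloring with counts $\mathbf m$. Let $w$ be the product of $\nu_i(x)$ over all $i\ge1$ and all cells $x$ of color $i$. The graph produces this coloring with probability $w\prod_im_i!$. Its $\mathbb P_{\mathbf t}$-probability is $w\prod_it_i^{m_i}/\prod_x(1+\lambda_x(\mathbf t))$. The ratio is $e^{-\Phi_{\mathbf k}(\mathbf t)}/\prod_i\sigma(m_i)$, whatever the coloring. ∎

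## 3. First Order Bounds for the Stochastic Block Model

Let $Q(i,j)=\min\{P(i,j),1-P(i,j)\}$. As in [15], let
$$r(i,j,\ell)=P(i,\ell)P(j,\ell)+(1-P(i,\ell))(1-P(j,\ell)),$$
so that $\sum_x\nu_i(x)\nu_j(x)=\prod_\ell r(i,j,\ell)^{k_\ell}$. Consider the linear program
$$\tau=\min\Big\{\sum_\ell y_\ell\;:\;\mathbf y\ge0,\ \ \sum_\ell y_\ell\ln\frac1{r(i,i,\ell)}\ge2\ \text{ for all }i\Big\}.\tag{3.1}$$
Note that $\tau\ge2$. The next result allows entries of $P$ of any orders of magnitude, including $0$ and $1$.

**Theorem 3.1.** *If $\tau=o(n)$, then $\beta(\mathbf A^*)=(1+o(1))\,\tau\ln(n/\tau)$ with high probability.*

*Proof.* Put $d=n/\tau\to\infty$ and fix $0<\varepsilon<1$.

For the lower bound, take any type with $k=\lfloor(1-\varepsilon)\tau\ln d\rfloor$, which is $o(n)$. By the definition of $\tau$, some $i$ satisfies $\prod_\ell r(i,i,\ell)^{k_\ell}\ge d^{-2(1-\varepsilon)}$. Hence
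$$L+L^2\ge\sum_x\lambda_x^2\ge m_i^2d^{-2(1-\varepsilon)}\gtrsim(\tau d^\varepsilon)^2,$$
and so $\Psi\gtrsim\tau d^\varepsilon\ge n^\varepsilon$. On the other hand $\ln\binom nk\lesssim\tau\ln^2d$. By Lemma 2.2, the expected number of resolving sets of size $k$ tends to zero. Supersets of resolving sets are resolving, so $\beta(\mathbf A^*)>k$ with high probability.

For the upper bound, let $\mathbf y$ be optimal in (3.1) and choose $R$ with $k_\ell=\lceil(1+\varepsilon)y_\ell\ln d+\tau^{3/4}\rceil$. Then $k=(1+\varepsilon+o(1))\tau\ln d$. Adding to $R$ every node that shares its row with another node gives a resolving set. The expected number of added nodes is at most $L\le c^2\sum_iL_i$, where $L_i=\sum_x\phi(n\nu_i(x))$. By Markov's inequality it suffices to show that $L_i=O(\tau)$.

Passing to subsequences, we may assume that $\tau=n^{o(1)}$ or that $\tau\ge n^a$ for a fixed $a>0$. We always have $L_i\le n^2\prod_\ell r(i,i,\ell)^{k_\ell}$. In the first case this is at most $n^2d^{-2-2\varepsilon}=o(1)$. In the second case it is at most $n^2\exp(-\tau^{1/4})=o(1)$, provided that $Q(i,\ell)\ge\tau^{-1/2}$ for some $\ell$.

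It remains to treat $\tau\ge n^a$ with $Q(i,\ell)<\tau^{-1/2}$ for all $\ell$. Put $w=\lceil4/a\rceil$. Cells of $i$-level at least $w$ have $\nu_i(x)\le n^{-2}$, so together they contribute at most $1$ to $L_i$. Since $\ln(1/r(i,i,\ell))=(2+o(1))Q(i,\ell)$, the $i$-level $Y$ of a sample from $\nu_i$ has mean at least $(1+\varepsilon/2)\ln d$. Define $u\in(0,1)$ by $(1-u)(1+\varepsilon/2)=1$. As $Y$ is a sum of independent indicators, the other cells contribute at most
$$n\,\mathbb P(Y<w)\le nu^{-w}e^{-(1-u)\mathbb EY}\le u^{-w}\tau.\qquad∎$$

## 4. Exact Resolvability of Random Networks with Multiple Communities

In this section we put $q=\max_{i,j}Q(i,j)\le1/2$ and assume that
$$\min_{i,j}Q(i,j)\ge q/K\qquad\text{and}\qquad q\gg n^{-2/3}\ln^2n.\tag{4.1}$$
Entries of $P$ close to $0$ and entries close to $1$ may occur together. Fix a sequence $\omega$ with $\ln n\ll\omega\ll\ln^2n$, and define
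$$h^-=\min\{|\mathbf k|:\Psi(\mathbf k)\le\ln N(\mathbf k)+\omega\},\qquad h^+=\min\{|\mathbf k|:\Psi(\mathbf k)\le\ln N(\mathbf k)-\omega\}.\tag{4.2}$$
We will show that these integers differ by at most one and enclose $\beta(\mathbf A^*)$.

Moving one coordinate away from the mode multiplies $\nu_i^J$ by a factor in $[q/K,2q]$. Also $(1-q)^{1/q}\ge1/4$. So, for $x$ of $i$-level $w$,
$$(q/K)^w\le\frac{\nu_i^J(x)}{\nu_i^J(o_i^J)}\le(2q)^w\le1,\qquad4^{-q|J|}\le\nu_i^J(o_i^J)\le e^{-q|J|/K}.\tag{4.3}$$
Let $\bar k=\lceil3K\ln n/q\rceil=o(n^{2/3}/\ln n)$. For $k\le2\bar k$ we have $m_i\asymp n$ and, since $N\ge(n/(Kk))^k$,
$$\tfrac13k\ln n\le\ln N\le k\ln n.\tag{4.4}$$
Call a type *admissible* if $k\le2\bar k$ and $\Lambda\le2\bar k\ln n$. Call it *tight* if in addition $\Lambda\ge k\ln n/20$.

### 4.1. One Set of Landmarks

Let $\kappa$ be the maximum of $\nu_i(\mathcal B)$ over all $i$ and all sets $\mathcal B$ of at most $2n$ cells. It bounds the probability that a new row hits a mode or an occupied cell.

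**Lemma 4.1.** *For an admissible type the following hold.*

(a) *$qk\ge\ln n/5$. Hence $k\asymp\ln n/q$ and $L\lesssim k\ln n=o(n^{2/3})$.*

(b) *$\lambda_x\lesssim\ln n$ if $x$ is not a mode, and $\lambda_x\lesssim k^{-3}$ if $x$ is at distance at least $8$ from every mode.*

(c) *$\kappa\le n^{-1/6}$. If $w\ge2$ is a fixed integer with $nq^w\le1$, then $\kappa\lesssim\ln^wn/(nq)$.*

(d) *If $I\subseteq R$ and $|I|\le1/q$, then $\nu_i^{R\setminus I}$ gives mass at most $4\kappa$ to any set of at most $2n$ vectors.*

*Proof.* Put $\mu_i=m_i\nu_i(o_i)$. Then $m_i4^{-qk}\le\mu_i\le L+1=o(n^{2/3})$, which gives (a).

Summing over the cells of $i$-level $w$ gives
$$\binom kw\phi\big(\mu_i(q/K)^w\big)\le L\lesssim k\ln n.$$
Take $w=1$ and $w=8$, and use $\ln n\lesssim k$. This yields
$$\mu_iq\lesssim\ln n,\qquad\mu_iq^8\lesssim k^{-3}.\tag{4.5}$$
Now (b) follows from (4.3).

Let $|\mathcal B|\le2n$. Separating the cells with $\lambda_x>1$ and applying Cauchy–Schwarz to the others gives $m_i\nu_i(\mathcal B)\le L+\sqrt{2nL}=o(n^{5/6})$. Separating the cells by level instead gives
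$$m_i\nu_i(\mathcal B)\le\mu_i\Big(\sum_{0\le a<w}(2qk)^a+2n(2q)^w\Big)\lesssim\frac{\ln^wn}q.$$
This proves (c). For (d), extend the vectors by $o_i^I$, which has probability at least $1/4$. ∎

We next show that the bound in Lemma 2.2 is sharp up to the factor $n^c$. This is a capacity bound of the kind developed by Gurvits [10]. We derive it from the theorem of Egorychev [6] and Falikman [7]: *the permanent of a doubly stochastic $m\times m$ matrix is at least $m!/m^m$.*

**Lemma 4.2.** *For an admissible type, the supremum in (2.2) is attained at some $\mathbf t$ with $m_i\le t_i\le2m_i$ and $\mathbb P_{\mathbf t}(\mathbf M=\mathbf m)\ge n^{-c}$. Moreover,*
$$\pi\ge e^{-\Psi}\qquad\text{and}\qquad\Lambda\le\Psi\le(1+O(L/n))\Lambda.$$

*Proof.* On the box $\prod_i[m_i,2m_i]$, the function $g_i(\mathbf t)=\sum_x\nu_i(x)/(1+\lambda_x(\mathbf t))$ satisfies
$$1\ge g_i(\mathbf t)\ge1-\sum_x\nu_i(x)\min\{1,2\lambda_x\}\ge1-2L/m_i.$$
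So $\mathbf t\mapsto(m_i/g_i(\mathbf t))_i$ maps the box to itself. By Brouwer's theorem it has a fixed point $\mathbf t$, and $t_i=(1+O(L/n))m_i$.

The fixed point equations say that $\sum_x\theta_{x,i}=m_i$, that is, $\mathbf t$ is a critical point of $\Phi_{\mathbf k}$. By concavity it is a maximizer. Therefore
$$\Psi=\sum_x\psi(\lambda_x(\mathbf t))-\sum_im_i\,\psi(t_i/m_i-1)\le(1+O(L/n))\Lambda.$$

Put $m_0=2^k-\sum_{i\ge1}m_i=\sum_x\theta_{x,0}>0$. Form a square matrix with one row for each cell and, for each $0\le i\le c$, with $m_i$ columns equal to $(\theta_{x,i}/m_i)_x$. It is doubly stochastic, and its permanent is $\mathbb P_{\mathbf t}(\mathbf M=\mathbf m)\prod_{i=0}^cm_i!/m_i^{m_i}$. Hence
$$\mathbb P_{\mathbf t}(\mathbf M=\mathbf m)\ge\frac{\prod_{i=0}^c\sigma(m_i)}{\sigma(2^k)}\ge\prod_{i=1}^c\sigma(m_i)\ge n^{-c}.$$
Lemma 2.2 now gives $\pi\ge e^{-\Psi}$. ∎

The following quantity measures the effect of a single landmark. For $S\subseteq R$ and $z\in\{0,1\}^S$, put $\lambda_z=\sum_im_i\nu_i^S(z)$ and
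$$\Gamma(S)=\sum_z\min\{1,q\phi(\lambda_z)\}=\sum_z\min\{1,\lambda_z\}\min\{1,q\lambda_z\}.$$

**Lemma 4.3.** *If the type is tight and $|S|\ge k/2$, then $\Gamma(S)\gtrsim\ln^2n$.*

*Proof.* By superadditivity, $\sum_z\phi(\lambda_z)\ge L\gtrsim k\ln n$. So for some $i$, the numbers $a_z=m_i\nu_i^S(z)\le\lambda_z$ satisfy $\Sigma:=\sum_z\phi(a_z)\gtrsim k\ln n$. Let $a$ be the value of $a_z$ at $o=o_i^S$.

If $aq^2\ge1/2$, every $z$ of $i$-level two has $a_z\gtrsim1$. Then $\Gamma(S)\gtrsim qk^2\gtrsim\ln^2n$.

Otherwise $a_z\le2qa<1/q$ for all $z\ne o$, so $\Gamma(S)\ge q\sum_{z\ne o}\phi(a_z)$. It suffices to show that the last sum is $\gtrsim k\ln n$. This is clear if $\phi(a)\le\Sigma/2$. If not, then $a\gtrsim k\ln n$, and each of the $|S|$ vectors of $i$-level one has $a_z\gtrsim\ln^2n$. ∎

**Lemma 4.4.** *We have $h^-\le h^+\le h^-+1$, and the types attaining $h^-$ and $h^+$ are admissible.*

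*Proof.* Two rows agree in a given coordinate with probability at most $1-q/K$. So any type with $k=\bar k$ has $\pi\ge1-n^2e^{-q\bar k/K}\ge1/2$, and hence $\Psi\le c\ln n+1$ by Lemma 2.2. By (4.4), $h^-\le h^+\le\bar k$. Admissibility follows from $\Lambda\le\Psi$ and (4.4).

Let $\mathbf k$ attain $h^-$. If it is not tight, then $\Psi\le k\ln n/10\le\ln N-\omega$ by Lemma 4.2, so $h^+=h^-$.

Suppose it is tight, and let $\mathbf k'=\mathbf k+(1,0,\dots,0)$. The new landmark splits each cell $x$ into two cells $x0$ and $x1$. Since $\psi$ is increasing and superadditive, $\Lambda(\mathbf k')\le\Lambda(\mathbf k)$, so $\mathbf k'$ is admissible. Let $\mathbf t$ be its maximizer from Lemma 4.2. Then $t_i\asymp m_i$ and
$$\Psi(\mathbf k)-\Psi(\mathbf k')\ge\Phi_{\mathbf k}(\mathbf t)-\Phi_{\mathbf k'}(\mathbf t)=O(1)+\sum_x\ln\Big(1+\frac{\lambda_{x0}(\mathbf t)\lambda_{x1}(\mathbf t)}{1+\lambda_x(\mathbf t)}\Big).$$
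Both factors in the numerator are at least $(q/K)\lambda_x(\mathbf t)$, and one of them is at least $\lambda_x(\mathbf t)/2$. Hence the sum is $\gtrsim\Gamma(R)\gtrsim\ln^2n\gg\omega$. As $N(\mathbf k')\ge N(\mathbf k)$, we obtain $\Psi(\mathbf k')\le\ln N(\mathbf k')-\omega$. ∎

### 4.2. Two Sets of Landmarks

Let $R$ and $R'$ have the same admissible type. Write
$$S=R\cap R',\qquad T=R\setminus R',\qquad T'=R'\setminus R,\qquad U=V\setminus(R\cup R'),\qquad s=|T|=|T'|.$$
We write cells as $(z,y)$, with $z\in\{0,1\}^S$ and $y\in\{0,1\}^T$. We first show that exchanging a few landmarks is very likely to spoil a resolving set.

**Lemma 4.5.** *Fix $B>0$. There is a constant $\gamma>0$ such that, if the type is tight and $2c\le s\le B/q$, then*
$$\mathbb P(R\text{ and }R'\text{ both resolve }\mathbf A^*)\le\pi\,n^ce^{-\gamma s\ln^2n}.$$

*Proof.* Put $\varepsilon=4^{-B}$. For each $z$ choose $i(z)$ maximizing $m_i\nu_i^S(z)$. Let $Y_z$ count the nodes of $V_{i(z)}\setminus R$ whose row restricts to $z$ on $S$, and let $D=\sum_z(Y_z-1)_+$.

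Condition on all pairs of nodes that meet $R$. This leaves the pairs between $U$ and $T'$ unexposed. Each node of $U$ counted by $Y_z$ has adjacency vector $o_{i(z)}^{T'}$ on $T'$ with probability at least $\varepsilon$, independently. If $R'$ is resolving, this happens for at most one such node for each $z$. For $a\ge1$,
$$\mathbb P(\mathrm{Bin}(a,\varepsilon)\le1)=(1-\varepsilon)^{a-1}(1+(a-1)\varepsilon)\le e^{-\varepsilon^2(a-1)}.$$
Discarding the nodes of $T'$ lowers $D$ by at most $s$. So $R'$ is resolving with conditional probability at most $e^{s-\varepsilon^2D}$.

When $R$ is resolving, $Y_z$ is the number of cells $(z,y)$ of color $i(z)$. With $\mathbf t$ as in Lemma 4.2, Lemma 2.2 therefore gives
$$\mathbb P(R\text{ and }R'\text{ both resolve }\mathbf A^*)\le\pi\,n^ce^s\prod_z\mathbb E_{\mathbf t}\,e^{-\varepsilon^2(Y_z-1)_+}.\tag{4.6}$$

Fix $z$ and let $i=i(z)$. Under $\mathbb P_{\mathbf t}$, the cell $(z,o_i^T)$ has color $i$ with probability
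$$a_z\ge\frac{\varepsilon\lambda_z/c}{1+2\lambda_z}\gtrsim\min\{1,\lambda_z\}.$$
At least $s-c\ge s/2$ vectors $y$ have $i$-level one and are not the mode of any $\nu_j^T$. Such a $y$ has $\nu_i^T(y)\ge\varepsilon q/K$, and $\nu_j^T(y)\le q$ for every $j$. Hence $\theta_{(z,y),i}\gtrsim\min\{1,q\lambda_z\}$. Let $b_z$ be the sum of $\theta_{(z,y),i}$ over these $y$, so that $b_z\gtrsim s\min\{1,q\lambda_z\}$.

If $b_z\le4$, then $\mathbb P_{\mathbf t}(Y_z\ge2)\ge a_z(1-e^{-b_z})\gtrsim a_zb_z$. If $b_z>4$, then
$$\mathbb E_{\mathbf t}\,e^{-\varepsilon^2(Y_z-1)_+}\le\exp\big(\varepsilon^2-(1-e^{-\varepsilon^2})b_z\big)\le e^{-\varepsilon^2b_z/4}.$$
In both cases the factor indexed by $z$ in (4.6) is at most $e^{-\gamma'a_zb_z}$, for a constant $\gamma'>0$. Since $s=o(k)$, Lemma 4.3 gives $\sum_za_zb_z\gtrsim s\,\Gamma(S)\gtrsim s\ln^2n$. ∎

For sets that are further apart, it is convenient to keep the modes empty. Call a family of rows *proper* if its members are distinct and none is one of the modes $o_1,\dots,o_c$. Call $R$ proper if its rows are, and let $\pi_0$ be the probability of this event.

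If $R$ resolves $\mathbf A^*$, deleting at most $c$ rows leaves a proper family. Conversely, a proper family stays proper with probability at least $1-\kappa$ when an independent row is added. Hence
$$\pi_0\le\pi\le(n+1)^c(1-\kappa)^{-c}\pi_0\le n^{c+1}\pi_0.\tag{4.7}$$

The events that $R$ and $R'$ are proper share two groups of node pairs: those between $U$ and $S$, and those between $T$ and $T'$. An auxiliary model lets us treat the two groups separately.

Identify $T'$ with $T$ by a bijection that preserves communities. This identifies the cells of $R'$ with those of $R$. Consider independent pairs $(X_v,X_v')$, for $v\in U\cup T'$, in which both entries have law $\nu_v$. A pair is *free* if its entries are independent. It is *linked* if they share their $S$-part and their $T$-parts are drawn independently.

If all pairs are free, both families are proper with probability $\pi_0^2$. Let $\tilde\pi$ be the corresponding probability when the pairs in $U$ are linked and those in $T'$ are free. The linked pairs have the same law as the rows of the nodes of $U$ with respect to $R$ and $R'$. Adding one pair of either kind keeps both families proper with probability at least $1-2\kappa$. Therefore
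$$\mathbb P(R\text{ and }R'\text{ are proper})\le(1-2\kappa)^{-s}\,\tilde\pi.\tag{4.8}$$

**Lemma 4.6.** *We have*
$$\ln(\tilde\pi/\pi_0^2)\lesssim k\ln n\,\big(e^{-qs/(2K)}+k^{-3}\big).$$
*If $|S|\le1/q$, then also $\ln(\tilde\pi/\pi_0^2)\lesssim nq\kappa^2|S|$.*

*Proof.* Start with all pairs free, and link the pairs in $U$ one at a time. Consider the step at $v$. Let $\mathbb P^*$ be the law of the other pairs, conditioned on both of their families being proper. Let $\mathcal B$ consist of the modes and the cells $X_u$ with $u\ne v$, and define $\mathcal B'$ likewise from the $X'_u$. Given these sets, let $C_v$ be the covariance of the indicators of $X_v\in\mathcal B$ and $X_v'\in\mathcal B'$ when the pair is linked.

A free pair avoids the two sets with probability $(1-\nu_v(\mathcal B))(1-\nu_v(\mathcal B'))\ge1/2$. Linking it adds exactly $C_v$ to this probability. Hence
$$\ln(\tilde\pi/\pi_0^2)\le2\sum_{v\in U}(\mathbb E^*C_v)_+.\tag{4.9}$$

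Suppose that $|S|\le1/q$. Given the common $S$-part $Z$, the two events are independent. By Lemma 4.1(d), their conditional probabilities are functions of $Z$ with values in $[0,4\kappa]$. Since $Z$ differs from its mode with probability at most $q|S|$, each function has variance at most $16\kappa^2q|S|$. Thus $C_v\le16\kappa^2q|S|$, which proves the second claim.

For the first claim we argue as in the proof of the Lovász local lemma. Let $\mathcal E$ be an event determined by at most two pairs other than $v$. Let $\mathcal G$ be the event on which $\mathbb P^*$ conditions, and let $\mathcal G'\supseteq\mathcal G$ be the same event with those pairs deleted. Then
$$\mathbb P^*(\mathcal E)\le\mathbb P(\mathcal E)\frac{\mathbb P(\mathcal G')}{\mathbb P(\mathcal G)}\le(1-2\kappa)^{-2}\,\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal E).$$
Put $\bar\lambda_x=1$ if $x$ is a mode, and $\bar\lambda_x=\min\{1,\lambda_x\}$ otherwise. For $x=(z,y)$ and $x'=(z,y')$ we claim that
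$$\mathbb P^*(x\in\mathcal B,\ x'\in\mathcal B')\le2\bar\lambda_x\big(\bar\lambda_{x'}+e^{-qs/K}\big).\tag{4.10}$$
If $\bar\lambda_x=1$ or $\bar\lambda_{x'}=1$, this follows from $\mathbb P^*(x'\in\mathcal B')\le2\bar\lambda_{x'}$ or $\mathbb P^*(x\in\mathcal B)\le2\bar\lambda_x$, respectively. Otherwise take a union bound over the events $\{X_u=x,\ X'_{u'}=x'\}$. Such an event has probability $\nu_u(x)\nu_{u'}(x')$, unless $u=u'$ is linked. In that case its probability is $\nu_u(x)\nu_u^T(y')\le\nu_u(x)e^{-qs/K}$. This proves (4.10).

Bounding the covariance by the joint probability, we obtain
$$\mathbb E^*C_v\le2\sum_{x=(z,y)}\nu_v(x)\bar\lambda_x\sum_{y'}\nu_v^T(y')\big(\bar\lambda_{(z,y')}+e^{-qs/K}\big).$$
By Lemma 4.1(b), $\bar\lambda_{(z,y')}\lesssim k^{-3}$ unless $y'$ is within distance $7$ of some $o_i^T$. Each coordinate of $y'$ differs from that of a given vector with probability at least $q/K$. So the distance $Y$ between them satisfies
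$$\mathbb P(Y\le7)\le2^7\,\mathbb E2^{-Y}\le2^7e^{-qs/(2K)}.$$
The inner sum is therefore $\lesssim e^{-qs/(2K)}+k^{-3}$. Finally, $\sum_v\sum_x\nu_v(x)\bar\lambda_x\le L+c\lesssim k\ln n$, and (4.9) gives the first claim. ∎

The factor lost in (4.8) is too large when $q$ is small. The next lemma removes it. It plays the role of the Poisson approximation in [3], which rests on the FKG inequality. Our events are not monotone, so we use an orthogonal expansion instead.

**Lemma 4.7.** *Suppose that $q\to0$ and $qk^2\kappa^2\to0$. Then, uniformly over $R'$ with $|S|\le1/q$,*
$$\mathbb P(R\text{ and }R'\text{ are proper})\le(1+o(1))\,\tilde\pi.$$

*Proof.* Here $X_v$ and $X'_v$ denote the actual rows with respect to $R$ and $R'$. Condition on the rows of the nodes of $U$, and assume that both of these families are proper. Let $\mathcal B$ and $\mathcal B'$ be the two sets of cells they occupy, each together with the modes. Put
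$$\Pi=\prod_{v\in T'}(1-\nu_v(\mathcal B))\prod_{u\in T}(1-\nu_u(\mathcal B')).$$

In the auxiliary model, the free pairs avoid $\mathcal B$ and $\mathcal B'$ with probability $\Pi$. Given this, Lemma 4.1(b) shows that two of their rows in the same family coincide with probability
$$\lesssim\frac{k^2}{n^2}\sum_{x\text{ not a mode}}\lambda_x^2\lesssim\frac{k^2L\ln n}{n^2}\lesssim\frac{\ln^5n}{n^2q^3}=o(1).$$
So it suffices to show that, in the graph,
$$\mathbb P\big(X_v\notin\mathcal B\text{ for all }v\in T',\ X'_u\notin\mathcal B'\text{ for all }u\in T\big)\le(1+o(1))\,\Pi.\tag{4.11}$$

Let $\mathcal F$ be generated by the entries $\mathbf A(e)$ with $e\in T'\times T$. Define
$$g_v=\frac{\mathbb P(X_v\notin\mathcal B\mid\mathcal F)}{1-\nu_v(\mathcal B)},\qquad F=\prod_{v\in T'}g_v,$$
and define $F'$ in the same way from the nodes of $T$. The rows in (4.11) are independent given $\mathcal F$. So its left side equals $\Pi\,\mathbb E(FF')$.

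Let $\chi_e$ be $\mathbf A(e)$ normalized to have mean $0$ and variance $1$. Then $\mathbb E|\chi_e|\le2\sqrt q$. The products $\chi_H=\prod_{e\in H}\chi_e$, for $H\subseteq T'\times T$, form an orthonormal basis. Writing $\hat F(H)=\mathbb E(F\chi_H)$, we have
$$\mathbb E(FF')=1+\sum_{H\ne\emptyset}\hat F(H)\hat F'(H),\qquad\hat F(H)=\prod_{v\in T'}\hat g_v(H_v),$$
where $H_v$ is the set of pairs in $H$ that contain $v$. The coefficients satisfy
$$\hat g_v(\emptyset)=1,\qquad\sum_{I\ne\emptyset}\hat g_v(I)^2=\operatorname{Var}g_v\le2\kappa,\qquad|\hat g_v(I)|\le8\kappa(2\sqrt q)^{|I|}\ \text{ if }1\le|I|\le1/q.$$
For the last bound, note that $|\hat g_v(I)|\le2\,\mathbb E(|\chi_I|\mathbf 1\{X_v\in\mathcal B\})$, condition on the coordinates in $I$, and apply Lemma 4.1(d). The same bounds hold for the factors of $F'$.

Let $a$ and $a'$ be the numbers of nodes of $T'$ and of $T$ covered by $H$. We will use that $qk\kappa\lesssim n^{-1/6}\ln n\to0$. First,
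$$\sum_{H:\,a>1/q}\hat F(H)^2\le\sum_{a>1/q}\binom sa(2\kappa)^a\le e^{-1/q}(1+2e\kappa)^k,\qquad\sum_H\hat F'(H)^2\le(1+2\kappa)^k.$$
By Cauchy–Schwarz, the sets $H$ with $a>1/q$ contribute at most $\exp(-1/(2q)+O(k\kappa))=o(1)$ to $\sum_H|\hat F(H)\hat F'(H)|$. The same holds for $a'>1/q$.

Now let $1\le a'\le a\le1/q$; the case $a\le a'$ is symmetric. Then $|\hat F(H)\hat F'(H)|\le(8\kappa)^{a+a'}(4q)^{|H|}$. Once the covered nodes are chosen, each of the $a$ nodes in $T'$ needs a nonempty neighborhood among the $a'$ nodes in $T$. So the sum of $(4q)^{|H|}$ is at most $((1+4q)^{a'}-1)^a\le(e^4qa)^a$. Using $a^a\le e^aa!$, the total contribution is at most
$$\sum_{a'\ge1}\frac{(8k\kappa)^{a'}}{a'!}\sum_{a\ge a'}(8e^5qk\kappa)^a\le2\big(\exp(64e^5qk^2\kappa^2)-1\big)=o(1).$$
This proves (4.11). ∎

### 4.3. Two-Point Concentration

We can now prove the main result.

**Theorem 4.8.** *Assume (4.1), and let $h^\pm$ be as in (4.2). Then $h^+\le h^-+1$, and with high probability*
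$$h^-\le\beta(\mathbf A^*)\le h^+.$$
*If $\operatorname{diam}(G)\le2$ with high probability, in particular under (2.1), the same holds for $\beta(G)$.*

*Proof.* By Lemmas 2.1 and 4.4, only the displayed inequalities remain. Every type with $k<h^-$ has $N\pi\le n^ce^{-\omega}$ by Lemma 2.2. There are at most $n^c$ types and $\omega\gg\ln n$, so $\beta(\mathbf A^*)\ge h^-$ with high probability.

Let $\mathbf k$ attain $h^+$, and let $W$ count the proper sets of this type. By Lemma 4.2 and (4.7),
$$\mathbb EW=N\pi_0\ge n^{-c-1}e^\omega,$$
which exceeds every fixed power of $n$. Fix $R$ of type $\mathbf k$. Summing over the sets $R'$ of that type,
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\frac1N\sum_{R'}\varrho(R'),\qquad\varrho(R')=\frac{\mathbb P(R\text{ and }R'\text{ are proper})}{\pi_0^2}.\tag{4.12}$$
By Chebyshev's inequality, it suffices to bound this average by $1+o(1)$. From (4.8) and Lemma 4.6,
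$$\ln\varrho\lesssim k\kappa+k\ln n\,\big(e^{-qs/(2K)}+k^{-3}\big).\tag{4.13}$$

*Sets with $s\le k/20$.* At most $n^{2s}$ sets $R'$ have a given value of $s$. By (4.4), this range contains at most $2n^{k/10}\le2N^{3/10}$ sets. Those with $\varrho\le N^{1/2}$ therefore contribute $o(1)$ to (4.12).

By (4.13), there is a constant $B$ such that $\varrho\le N^{1/2}$ whenever $s>B/q$. If the type is not tight, then Lemma 4.2 gives $\varrho\le1/\pi_0\le n^{c+1}e^\Psi\le N^{1/2}$ for every $s$. If it is tight, Lemma 4.5 and (4.7) bound the contribution of $s\le B/q$ by
$$\frac{\pi}{N\pi_0^2}\Big(\sum_{s<2c}n^{2s}+\sum_{s\ge2c}n^{2s+c}e^{-\gamma s\ln^2n}\Big)\le\frac{n^{O(1)}}{\mathbb EW}=o(1).$$

*Sets with $s>k/20$.* Put $\delta=1/(400K)$. By Lemma 4.1, both $\kappa$ and $e^{-qs/(2K)}$ are at most $n^{-2\delta}$. So (4.13) gives
$$\ln\varrho\lesssim\frac{n^{-2\delta}\ln^2n}q+\frac1k.\tag{4.14}$$
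If $q\ge n^{-\delta}$, the right side is $o(1)$ and we are done.

Suppose that $q<n^{-\delta}$, and let $R'$ be uniformly random of type $\mathbf k$. It contains a given $I\subseteq R$ with probability at most $(Kk/n)^{|I|}$. Expanding $e^{u|S|}=\sum_{I\subseteq S}(e^u-1)^{|I|}$ gives
$$\mathbb E\,e^{u|S|}\le\exp\big((e^u-1)Kk^2/n\big)\qquad(u\ge0).\tag{4.15}$$
We have $k^2/n=o(1/q)$, so taking $u=1$ shows that $\mathbb P(|S|>1/q)\le e^{-(1-o(1))/q}$. By (4.14), $\varrho\le e^{o(1/q)}$. Hence the sets with $|S|>1/q$ contribute $o(1)$.

For the remaining sets, apply Lemma 4.1(c) with $w=2$ if $q\le n^{-1/2}$, and with $w=\lceil1/\delta\rceil$ otherwise. In both cases (4.1) gives
$$nq\kappa^2\lesssim\frac{\ln^{2w}n}{nq}\to0,\qquad qk^2\kappa^2\lesssim\frac{\ln^{2w+2}n}{n^2q^3}\to0.$$
By Lemmas 4.6 and 4.7, every $R'$ with $|S|\le1/q$ has $\varrho\le(1+o(1))e^{u|S|}$, where $u\asymp nq\kappa^2$. By (4.15), these sets contribute at most $(1+o(1))\exp(O(qk^2\kappa^2))=1+o(1)$. ∎

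### 4.4. Consequences for the MINE Algorithm

The function used by MINE is
$$f(\mathbf k)=\sum_i\binom{n_i}2\prod_\ell r(i,i,\ell)^{k_\ell}+\sum_{i<j}n_in_j\prod_\ell r(i,j,\ell)^{k_\ell}.$$
When $q$ is not too small, the optimization over $\mathbf t$ in the definition of $\Psi$ can be avoided.

**Corollary 4.9.** *If $q\gg n^{-1/2}\ln^{3/2}n$, Theorem 4.8 remains true with $\Lambda$ in place of $\Psi$ in (4.2). If $q$ is bounded away from zero, it remains true with $f$ in place of $\Psi$.*

*Proof.* In the first case, Lemma 4.2 gives $\Psi-\Lambda\lesssim L^2/n=o(\ln n)$ on admissible types.

For the second, note that $\Lambda\le\frac12\sum_x\lambda_x^2=(1+O(k/n))f$. On admissible types, (4.5) gives $\max_x\lambda_x\lesssim k^{-3}$, so $\Lambda=(1+O(k^{-3}))f$. As $\Lambda\lesssim k^2$, we get $\Psi=f+o(1)$ there.

In both cases, any type with $k\le\bar k$ that satisfies a modified constraint is admissible. Write $\tilde h^\pm$ for the modified minima, and show the margin in (4.2) as a subscript. Then
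$$h^-_{2\omega}\le\tilde h^-\le h^-_{\omega/2}\le h^+_{\omega/2}\le\tilde h^+\le h^+_{2\omega}.$$
Apply Theorem 4.8 with margins $\omega/2$ and $2\omega$. ∎

By Cauchy–Schwarz, $r(i,j,\ell)^2\le r(i,i,\ell)\,r(j,j,\ell)$. Hence $f(\mathbf k)\asymp n^2\max_i\prod_\ell r(i,i,\ell)^{k_\ell}$. Scaling and rounding (3.1) then gives, for $0<\alpha\le n$,
$$\min\{|\mathbf k|:\mathbf k\in\mathbb N_0^c,\ f(\mathbf k)\le\alpha\}=\tau\big(\ln n-\tfrac12\ln\alpha+O(1)\big).\tag{4.16}$$
So for fixed $\alpha$, MINE prescribes $\tau(\ln n+O(1))$ landmarks. In the setting of Theorem 3.1, this is asymptotic to $\beta(\mathbf A^*)$ exactly when $\tau=n^{o(1)}$.

Suppose now that all entries of $P$ are bounded away from $0$ and $1$. Then $\tau\asymp1$, and the thresholds $\ln N\pm\omega$ have order $\ln^2n$ when $k\asymp\ln n$. Corollary 4.9 and (4.16) give, with high probability,
$$\beta(G)=\tau(\ln n-\ln\ln n)+O(1).$$
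In this case MINE uses $\tau\ln\ln n+O(1)$ more landmarks than necessary.

## 5. Exact Resolvability of Single Community Random Networks

Let $c=1$, $q=\min\{p,1-p\}$ and $b=1/(p^2+(1-p)^2)$. Then $\tau=2/\ln b\asymp1/q$.

**Corollary 5.1.** *Suppose that $np^2-2\ln n\to\infty$. The following hold with high probability.*

(a) *If $n(1-p)\to\infty$, then $\beta(G_{n,p})=(2+o(1))\log_b(nq)$.*

(b) *If $1-p\gg n^{-2/3}\ln^2n$, then $\beta(G_{n,p})\in\{h^-,h^-+1\}$.*

(c) *If $p\in(0,1)$ and $\varepsilon>0$ are fixed, then*
$$\lceil\xi-\varepsilon\rceil\le\beta(G_{n,p})\le\lceil\xi+\varepsilon\rceil,\qquad\text{where}\quad\xi=\log_b\frac{n^2\ln b}{4\ln^2n}.$$

*Proof.* Condition (2.1) holds, so (a) and (b) follow from Theorems 3.1 and 4.8. For (c), use Corollary 4.9 with $f(k)=\binom n2b^{-k}$. By (a), the minima satisfy $k\sim2\log_bn$. For such $k$, the constraints read $\binom n2b^{-k}\le(2+o(1))\ln^2n/\ln b$, that is, $k\ge\xi+o(1)$. ∎

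The lower bound in (a) is known in parts of this range from [4, 13, 15]. Part (a) also shows that the formula $\beta(G_{n,p})\sim2\log_bn$ in [15, Corollary 4.3] requires $q=n^{-o(1)}$. The hypothesis $q\gg\ln^2n/n^{1-C/2}$ of that result must therefore be assumed for every $C\in(1,2)$, rather than for a single one.

Finally, we show that the exponent in (b) is best possible. We use the interpolation argument that [3] applies to the domination number, where it is credited to Alon and Krivelevich [1] and to Sah and Sawhney.

**Theorem 5.2.** *Let $1/n\ll q\ll1$ and $\Delta=\ln(nq)/(5nq^{3/2})$. For every large $n$ there is $q'\in[q,2q]$ such that*
$$\mathbb P\big(\beta(G_{n,1-q'})\in I\big)\le3/4$$
*for every interval $I$ of length at most $\Delta$. If $q\ll(\ln n/n)^{2/3}$, then $\Delta\to\infty$.*

*Proof.* Let $M=\lceil2n\sqrt q\rceil$, and put $q_t=q(1+t/M)$ for $t=0,\dots,M$. The relative entropy between the laws of $G_{n,1-q_t}$ and $G_{n,1-q_{t+1}}$ is at most
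$$\binom n2\frac{(q/M)^2}{q/2}\le\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

Suppose that for each $t$, some interval $I_t$ of length at most $\Delta$ contains $\beta(G_{n,1-q_t})$ with probability above $3/4$. Then consecutive intervals intersect. So their union is an interval of length at most
$$(M+1)\Delta=(2/5+o(1))\ln(nq)/q.$$
By Corollary 5.1(a), however, $I_0$ contains a point $(1+o(1))\ln(nq)/q$, and $I_M$ contains a point $(1/2+o(1))\ln(nq)/q$. This is a contradiction.

For the last assertion, note that $\ln(nq)\asymp\ln n$ if $q\ge n^{-3/4}$, and that $nq^{3/2}\to0$ otherwise. ∎

## 6. Conclusion and Future Directions

For block models of diameter two that satisfy (4.1), the metric dimension is set by a balance between two quantities. One is the cost $\Psi$ of resolving the network with a given set of landmarks, and the other is the entropy $\ln N$ of choosing that set. This balance determines $\beta(G)$ up to one unit (Theorem 4.8). For constant edge probabilities it can be expressed through the same function that MINE uses (Corollary 4.9).

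Three questions remain open here. First, a factor $\ln^{4/3}n$ separates the ranges of Corollary 5.1(b) and Theorem 5.2, and the latter excludes concentration only for some $q'\in[q,2q]$. Second, when the numbers $Q(i,j)$ have different orders of magnitude, we have only the first order result of Theorem 3.1. Third, when the diameter exceeds two, our results still describe $\beta(\mathbf A^*)$, but this is then only an upper bound for $\beta(G)$.
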